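# Exact convergence rates of algorithms for solving linear equations and systems by quantum annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative refinement for a linear system $Ax=b$ in which every correction is sampled from the Boltzmann distribution of a quantum annealer. For one equation, Shalgin and Tikhomirov located the convergence rate within a factor of two in the normal model, and bounded it from one side in models with bounded corrections. We find exact rates, in every dimension. In the normal model we obtain an explicit formula and a necessary and sufficient condition for convergence. For finitely many qubits we prove that an exact rate exists for almost every $b$, and that "almost" cannot be omitted. With $\log_2\kappa(A)+O(1)$ qubits per unknown, where $\kappa(A)$ is the condition number, the rate of the normal model is reproduced to any fixed accuracy.

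**Keywords:** quantum annealing, linear system, Boltzmann distribution, convergence rate, doubling map.

## 1. Introduction

Quantum computation is usually described by either the circuit model or the adiabatic model. Quantum annealing [2] is a relative of the second. An annealer searches for the minimum of a quadratic function $H$ of binary variables. A real device has positive temperature, so its answer is random. In the usual model a state $q$ is returned with probability proportional to $e^{-\beta^2H(q)}$, where $\beta$ measures the precision of the device.

A linear system fits this format, since $\|Ax-b\|^2$ is quadratic in the binary digits of $x$. Borle and Lomonaco [3] analyse this reduction. Rogers and Singleton [4] iterate it to gain precision. Suresh and Suresh [5] estimate the number of iterations of the related box algorithm, assuming exact minimization. Castro et al. [6] observe that more bits are needed as the condition number grows, and counter this with conjugate directions.

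The closest work to ours is that of Shalgin and Tikhomirov [1], which contains the only rate bounds under Boltzmann noise that we know of. They treat one equation $ax=b$ and rescale the residual by a power of two before each call to the annealer. Let $\gamma$ be the Euler–Mascheroni constant. For normally distributed corrections, their Theorem 1 states that almost surely
$$s^n|x_n-b/a|\to0\ \text{ if }1\le s<\beta e^{\gamma/2},\qquad s^n|x_n-b/a|\to\infty\ \text{ if }s>2\beta e^{\gamma/2}.$$
Convergence itself is left undecided for $\beta$ between approximately $0.375$ and $0.749$. Their Theorem 2 covers other laws, including those with finitely many qubits. It gives a lower bound on the rate by taking the worst rescaled residual at every step.

In this paper both estimates are replaced by exact rates, for systems of any dimension $d$.

- In the normal model we compute the rate and the critical value $\beta_d$, and describe the critical case. We find $\beta_1\approx0.53$ and $\beta_d^2\sim\frac43d\ln2$ (Theorem 1).
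- Every truncated normal algorithm of [1] has an exact rate for every $b\neq0$ (Theorem 3). Every finite-qubit algorithm of [1] has one for almost every $b$ (Theorem 4). The same holds for their analogues for systems.
- The rate of the normal model is the limit of the finite-qubit rates, uniformly in the matrix (Theorem 5).
- The scalar algorithms of [1] that use the sign of the residual and the full range of corrections converge exponentially at every temperature (Theorem 3 and Proposition 1).

The main difficulty is the finite-qubit case, where the transition laws are atomic and do not mix in total variation. We observe the residual only when it first passes each binary scale. Modulo a lattice it then follows the deterministic doubling map, whatever the annealer returns.

Computing a speed from first passage times is a standard device for random walks in a random environment on a strip [10, 11]. The scalar iteration resembles SRT division, whose average shift was studied by Freiman [7] and whose ergodic theory was developed by McCann and Pippenger [8]. Related random maps that generate signed binary expansions appear in [9].

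Section 2 defines the iteration. Section 3.1 treats the normal model, and Section 3.2 gives two general criteria. Sections 3.3 and 3.4 treat the truncated normal model and finitely many qubits.

## 2. Preliminary constructions

Let $A$ be an invertible real $d\times d$ matrix, $b\ne0$, and $x^*=A^{-1}b$. Norms are Euclidean, and $\kappa(A)=\|A\|\|A^{-1}\|$. Put
$$S=\{y\in\mathbb R^d:\ 1/2<\|y\|\le1\},\qquad \ell(u)=\lfloor-\log_2\|u\|\rfloor,\qquad \ell(0)=+\infty .$$
We call $\ell(u)$ the *level* of $u$. For $u\neq0$ it is the unique integer with $2^{\ell(u)}u\in S$.

Start from $x_0=0$. Given $x_n$, set
$$z_n=b-Ax_n,\qquad l_n=\ell(z_n),\qquad y_n=2^{l_n}z_n .$$
The annealer receives the objective $\|A\Delta-y_n\|^2$ and returns $\Delta_n$. The next approximation is $x_{n+1}=x_n+2^{-l_n}\Delta_n$. In terms of $w_n=A\Delta_n$,
$$z_{n+1}=z_n-2^{-l_n}w_n,\qquad k_n:=l_{n+1}-l_n=\ell(y_n-w_n).\tag{1}$$
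If the residual vanishes, the process stops and all later levels are $+\infty$.

**Definition 1.** An *algorithm* is a Borel Markov kernel $Q$ from $S$ to $\mathbb R^d$. Given the past, $w_n$ has law $Q(y_n,\cdot)$. The algorithm is *symmetric* if $Q(-y,\cdot)$ is the mirror image of $Q(y,\cdot)$.

In the models of [1], $Q(y,dw)$ is proportional to $e^{-\beta^2\|y-w\|^2}$ times Lebesgue or counting measure on the set of admissible $w$. When discussing the scalar algorithms of [1] with bounded corrections, we use their normalization $A=a\in[1/2,1)$. These algorithms are symmetric, so we describe them only for $y>0$.

We write $\mathbb P_z,\mathbb E_z$ for the process with $z_0=z$. The process started from $2z$ has the law of twice the process started from $z$. Hence in proofs we may take $b\in S$.

In [1] the first step is made without rescaling. This affects none of our results, since one may start from $z_1$, which in the finite-qubit case is one of finitely many translates of $b$.

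**Definition 2.** A number $s_*\ge1$ is the *exact rate* of the sequence $(x_n)$ if $s^n\|x_n-x^*\|$ tends to $0$ for $1\le s<s_*$ and to $\infty$ for $s>s_*$.

Thus $s_*=1$ means that there is no exponential convergence. We have
$$\frac{2^{-l_n}}{2\|A\|}\le\|x_n-x^*\|\le\|A^{-1}\|\,2^{-l_n}.\tag{2}$$
So the exact rate is $2^v$ if $l_n/n\to v>0$, and it is $1$ if $\limsup l_n/n\le0$.

## 3. Refining the solution

### 3.1. The model based on the normal distribution

Here all corrections are admissible, and $y_n-w_n$ has conditional density
$$\varphi(u)=(\beta^2/\pi)^{d/2}e^{-\beta^2\|u\|^2}.$$
Let $G$ have the gamma distribution with shape $d/2$ and scale $1$. Define
$$K=\big\lfloor\log_2(\beta/\sqrt G)\big\rfloor,\qquad v_d(\beta)=\mathbb EK=\sum_{j\ge1}\mathbb P(G\le4^{-j}\beta^2)-\sum_{j\ge0}\mathbb P(G>4^j\beta^2),\tag{3}$$
and put $s_d(\beta)=2^{v_d(\beta)}$.

**Theorem 1.** *In the normal model the following hold for every invertible $A$ and every $b\neq0$.*

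1) *Almost surely, $s^n\|x_n-x^*\|$ tends to $0$ if $0<s<s_d(\beta)$ and to $\infty$ if $s>s_d(\beta)$. For $s=s_d(\beta)$ its lower limit is $0$ and its upper limit is $\infty$.*

2) *The function $v_d$ has a unique zero $\beta_d$. The probability that $x_n\to x^*$ is $1$ if $\beta>\beta_d$ and $0$ otherwise.*

3) *For $d=1$ we have $s_1(\beta)=\sqrt2\,e^{\gamma/2}\beta\cdot2^{\delta(\beta)}$, where, with $\theta=\pi/\ln2$,*
$$\delta(\beta)=\sum_{m\ge1}\frac{\operatorname{Im}\big(\beta^{2i\theta m}\,\Gamma(\frac12-i\theta m)\big)}{\pi^{3/2}m},\qquad|\delta(\beta)|<4\cdot10^{-4}.$$
*In particular, $0.5296<\beta_1<0.53$.*

4) *$\beta_d^2/d\to\frac43\ln2$ as $d\to\infty$.*

**Remark 1.** Items 1–3 close the gap in [1, Theorem 1]. The true rate is the geometric mean of the two bounds given there, up to a small factor that is periodic in $\log_2\beta$.

*Proof.* We begin with item 1. The conditional law of $y_n-w_n$ does not depend on the past. These vectors are therefore independent, and $\beta^2\|y_n-w_n\|^2$ has the law of $G$. By (1), $l_n$ is a random walk with steps distributed as $K$.

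The variable $K$ is nonconstant and has finite variance. Hence $l_n/n\to v_d(\beta)$ almost surely, and the centred walk $l_n-nv_d(\beta)$ has upper limit $+\infty$ and lower limit $-\infty$. Now apply (2).

For item 2, the series in (3) converge locally uniformly in $\beta$, so $v_d$ is continuous and strictly increasing. Also $v_d(2\beta)=v_d(\beta)+1$. Thus there is exactly one zero, and item 1 with $s=1$ gives the claim.

For item 3, put $\xi=\log_2(\beta/\sqrt G)$. Since $\mathbb E\ln G=\Gamma'(\frac12)/\Gamma(\frac12)=-\gamma-2\ln2$, we have $\mathbb E\xi=\log_2(2\beta e^{\gamma/2})$. For noninteger $\xi$,
$$\lfloor\xi\rfloor=\xi-\frac12+\sum_{m\ge1}\frac{\sin2\pi m\xi}{\pi m}.$$
The partial sums are uniformly bounded, so we may take expectations term by term. The formula for $\delta$ follows from $\mathbb EG^{-it}=\Gamma(\frac12-it)/\sqrt\pi$.

Next, $|\Gamma(\frac12-it)|^2=\pi/\cosh\pi t$. With $q=e^{-\pi\theta/2}<8.1\cdot10^{-4}$ this gives
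$$|\delta|\le\frac{\sqrt2}{\pi}\cdot\frac q{1-q}<4\cdot10^{-4}.$$
The bounds on $\beta_1$ follow from $e^{-\gamma/2}/\sqrt2=0.52983\ldots$

For item 4, fix $t\in(1,4)$, put $\beta^2=td/2$, and let $I(x)=x-1-\ln x$. The variable $2G$ is a sum of $d$ independent squared standard normals. By Cramér's theorem, the first terms of the two series in (3) are
$$e^{-dI(t/4)/2+o(d)}\qquad\text{and}\qquad e^{-dI(t)/2+o(d)}.$$
Chernoff's inequality bounds the $j$-th terms by $e^{-dI(4^{-j}t)/2}$ and $e^{-dI(4^jt)/2}$. Both $I(4^{-j}t)$ and $I(4^jt)$ increase at least linearly in $j$, so each series has the exponential order of its first term.

Finally, $I(t)-I(t/4)=\frac34t-\ln4$. For large $d$, therefore, $v_d(\beta)$ is positive if $t>\frac83\ln2$ and negative if $t<\frac83\ln2$. Monotonicity of $v_d$ completes the proof. ∎

### 3.2. A general approach to the convergence rate

For other algorithms the increments $k_n$ depend on the Markov chain $y_n$. Let $\Pi$ be its transition kernel. For a symmetric scalar algorithm, let $\Pi$ instead be the kernel of $|y_n|$, and read $|y_n|$ for $y_n$ in this subsection. Write $\operatorname{osc}f=\sup f-\inf f$.

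**Theorem 2.** *Let $b\ne0$.*

1) *Suppose that, for some $J\le+\infty$, we have $\sup_{y\in S}\mathbb E_y\min(k_0,J)^2<\infty$ and $\inf_{y\in S}\mathbb E_y\min(k_0,J)\ge v$. Then $\liminf l_n/n\ge v$ almost surely.*

2) *Suppose that $\sup_{y\in S}\mathbb E_yk_0^2<\infty$, and that for some $\alpha>0$ any two of the measures $\Pi(y,\cdot)$ dominate a common measure of mass $\alpha$. Put $f(y)=\mathbb E_yk_0$. Then $\Pi^jf$ converges uniformly to a constant $v$, and $l_n/n\to v$ almost surely. For every $j\ge0$,*
$$\inf\Pi^jf\le v\le\sup\Pi^jf,\qquad\operatorname{osc}\Pi^jf\le(1-\alpha)^j\operatorname{osc}f.\tag{4}$$

The proof uses two standard tools, Dobrushin's contraction coefficient and the Poisson equation (see [12] for the latter).

*Proof.* Averages of martingale differences with bounded second moments tend to zero almost surely. For item 1, apply this to $\min(k_n,J)$ minus its conditional mean, and use $k_n\ge\min(k_n,J)$. If the process stops, set the later differences to zero. On that event the claim is trivial.

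In item 2, the overlap assumption gives $\operatorname{osc}\Pi g\le(1-\alpha)\operatorname{osc}g$ for bounded $g$. The intervals $[\inf\Pi^jf,\sup\Pi^jf]$ are nested, so they shrink to a point $v$. This proves (4).

The function $F=\sum_{j\ge0}(\Pi^jf-v)$ is bounded and satisfies $F-\Pi F=f-v$. Hence
$$k_n-v+F(y_{n+1})-F(y_n)$$
are martingale differences with bounded second moments. Summing them gives $l_n-nv=o(n)$. ∎

### 3.3. Models based on the truncated normal distribution

Now $w$ is restricted to a bounded convex set $D$, on which its density is proportional to $\varphi(y-w)$. Algorithms 1–4 of [1] correspond, in order, to
$$D=[-2a,2a],\qquad[0,2a],\qquad[a/2,2a],\qquad[a/2,a].$$
For systems we use the *cube algorithm*, with $D=A[-L,L]^d$ and $L>\|A^{-1}\|$.

**Theorem 3.** *Let $\beta>0$.*

1) *For each of these five algorithms there is a constant $v$, satisfying (4), such that $l_n/n\to v$ almost surely for every $b\ne0$.*

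2) *For Algorithms 1–3 and the cube algorithm, $v\ge v_d(\beta)$.*

3) *For Algorithms 2 and 3, $v\ge1/3$.*

**Remark 2.** By item 3, Algorithms 2 and 3 converge exponentially at every temperature. The criterion of [1, Theorem 2] requires a certain integral $E(a,\beta)$ to be negative, and it cannot give this. For Algorithm 2, as $a\to1$ and $\beta\to0$, that integral tends to
$$\int_0^1\ln\max(|1-2u|,|1-4u|)\,du=\ln3-1>0 .$$

*Proof.* For item 1 we check the assumptions of Theorem 2. On the set $y-D$, the density of $u=y-w$ lies between two positive constants independent of $y$. So $k_0$ is bounded below and $\mathbb P_y(k_0\ge j)\le C2^{-jd}$. Its second moment is therefore bounded.

For the cube algorithm, $y-D$ contains a fixed ball around $0$. For Algorithms 1–3, $D$ contains $y$ and has length at least $3/4$, so the density of $|u|$ is bounded below on $(0,3/8)$. In both cases a whole dyadic shell is covered, and all the measures $\Pi(y,\cdot)$ dominate one positive multiple of Lebesgue measure.

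For Algorithm 4, put $t=y-a/2>(1-a)/2$. Since $y\le2a$, the interval $y-D$ contains $[2t/3,t]$. Thus $\log_2|y_1|$ modulo $1$ has density bounded below, uniformly in $y$, on an arc of length $\log_2(3/2)>1/2$. Any two such arcs overlap in measure at least $2\log_2(3/2)-1>0$. This proves item 1.

For item 2, the density of $\|u\|$ is proportional to
$$t^{d-1}e^{-\beta^2t^2}\sigma_y(t),$$
where $\sigma_y(t)$ is the measure of the set of unit vectors $e$ with $y-te\in D$. The set $D$ is convex and contains $y$, so $\sigma_y$ is nonincreasing. A nonincreasing likelihood ratio implies stochastic order, so $\|u\|$ is stochastically smaller than in the normal model. Hence $\mathbb E_yk_0\ge v_d(\beta)$, and (4) with $j=0$ applies.

For item 3, we have $|u|\le3/2$, and the density of $|u|$ is nonincreasing by the same formula. So $|u|$ is stochastically smaller than a uniform variable $U$ on $[0,3/2]$. Therefore
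$$\mathbb E_yk_0\ge\mathbb E\ell(U)=\sum_{j\ge1}\mathbb P(U\le2^{-j})-\mathbb P(U>1)=\frac23-\frac13=\frac13 .\qquad∎$$

### 3.4. Models based on the Boltzmann distribution

With finitely many qubits the correction lies in a finite set $\Omega$, and
$$Q(y,w)=\frac{\varphi(y-w)}{\sum_{w'\in A\Omega}\varphi(y-w')},\qquad w\in A\Omega.\tag{5}$$
The scalar algorithms of [1] use, for integers $r<p\le1$, one of the sets
$$\Omega^\pm_{r,p}=2^r\mathbb Z\cap(-2^p,2^p),\qquad\Omega^+_{r,p}=2^r\mathbb Z\cap[0,2^p).$$
For systems we use the *grid algorithm*, with $\Omega=h\mathbb Z^d\cap[-L,L]^d$, $h>0$ and $L>\|A^{-1}\|$.

More generally, call $Q$ a *lattice algorithm* if all the measures $Q(y,\cdot)$ are concentrated on one finite subset of a full-rank lattice $\Lambda\subset\mathbb R^d$. The probabilities may be arbitrary Borel functions of $y$, so deviations of the device from (5) are allowed.

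The set $\mathcal D=\bigcup_{j\in\mathbb Z}2^j\Lambda$ is a countable group. By (1), a residual that starts outside $\mathcal D$ stays outside it, and in particular never vanishes. Put
$$X=\{\|y\|\le1\}\setminus\mathcal D,\qquad T_j=\inf\{n\ge0:\ l_n\ge j\},\qquad Y_j=2^jz_{T_j}.$$

Let $z_0\in X$, so that $T_0=0$. By scaling and the strong Markov property, $(Y_j)_{j\ge0}$ is a Markov chain on $X$, killed when $T_j=\infty$. Given the past, $(T_{j+1}-T_j,Y_{j+1})$ has the law of $(T_1,Y_1)$ under $\mathbb P_{Y_j}$. If $Y_j\notin S$, then $T_{j+1}=T_j$ and $Y_{j+1}=2Y_j$.

Let $P$ be the sub-Markov kernel of this chain. By a *stationary law* we mean an absolutely continuous probability measure $\pi$ on $X$ with $\pi P=\pi$.

**Theorem 4.** *Let $Q$ be a lattice algorithm.*

1) *There are finitely many ergodic stationary laws $\pi_1,\dots,\pi_\nu$, where $\nu\ge0$. The numbers*
$$m_i=\int_X\mathbb E_yT_1\,\pi_i(dy)$$
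*lie in $(0,\infty]$. For Lebesgue-almost every $b$, the exact rate exists almost surely and belongs to $\{1,2^{1/m_1},\dots,2^{1/m_\nu}\}$.*

2) *Suppose that one of the following conditions holds:*

   *(a) for some $\varepsilon>0$, we have $Q(y,w)>0$ whenever $y\in S$, $w\in\Lambda$ and $\|y-w\|<\varepsilon$;*

   *(b) $d=1$, $Q$ is symmetric, $\Lambda=g\mathbb Z$ with $0<g\le1/2$, and $Q(y,g)>0$ for all $y\in(1/2,1]$.*

   *Then for almost every $b$ the exact rate almost surely equals one constant $s_*$. This constant is $2^{1/m_1}$ if $\nu\ge1$, and $1$ if $\nu=0$.*

3) *For every $\beta>0$, item 2 applies to the grid algorithm and to all the algorithms $\Omega^\pm_{r,p}$ and $\Omega^+_{r,p}$.*

**Remark 3.** Consider the one-qubit algorithm $\Omega^+_{0,1}=\{0,1\}$ with $a=1/2$. On $(0,1]$ the chain $Y_j$ is doubling modulo $1$, so we may take $\pi_1$ to be Lebesgue measure there. For $y>1/2$, the time $T_1$ is geometric with mean $1+e^{-\beta^2(y-1/4)}$. Hence
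$$s_*=2^{1/m_1},\qquad m_1=\frac12+\frac{e^{-\beta^2/4}-e^{-3\beta^2/4}}{\beta^2}.$$
This rate increases from $2$ to $4$ as $\beta$ goes from $0$ to $\infty$. Theorem 2 of [1] can certify only $s<2$ here, because its worst-case contraction factor is at least $1/2$.

The exceptional set of $b$ is unavoidable. For $b=1/(2^n-1)$ with $n\ge4$, the orbit $Y_j$ has period $n$ and visits $(1/2,1]$ once per period. A visit takes fewer than two steps on average, so the exact rate exceeds $2^{n/2}\ge4$.

The proof of Theorem 4 rests on the following lemma. Normalize Lebesgue measure $\lambda$ so that a fundamental cell of $\Lambda$ has measure $1$, and let $\lambda_X$ be its restriction to $X$. Let $N<\infty$ be the largest number of points of the closed unit ball in one coset of $\Lambda$.

**Lemma 1.** *We have $\lambda_XP^j\le N\lambda_X$ for all $j\ge0$. Every stationary law $\pi$ projects to the Haar measure of $\mathbb R^d/\Lambda$ and satisfies $\pi\le\lambda_X$.*

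*Proof.* For $n<T_1$ we have $l_n\le0$, so $2^{-l_n}w_n\in\Lambda$. Thus $z_{T_1}\in z_0+\Lambda$. Unless the chain is killed, it follows that
$$Y_1\equiv2Y_0\pmod\Lambda.\tag{6}$$

Write $\bar\mu$ for the projection of a measure $\mu$ to the torus, $\omega$ for the Haar probability measure, and $\Theta$ for the doubling map of the torus. The map $\Theta$ preserves $\omega$ and is ergodic. By (6), $\overline{\mu P}\le\Theta_*\bar\mu$.

Also, $\bar\mu\le c\,\omega$ implies $\mu\le c\lambda$. This is clear on sets that project injectively, and every Borel set is a countable disjoint union of such sets.

Since $\overline{\lambda_X}\le N\omega$, induction gives $\overline{\lambda_XP^j}\le N\omega$, which proves the first claim. For a stationary law, $\bar\pi\le\Theta_*\bar\pi$. Both sides have mass $1$, so they are equal. An absolutely continuous $\Theta$-invariant probability measure equals $\omega$ by ergodicity. Hence $\bar\pi=\omega$ and $\pi\le\lambda_X$. ∎

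*Proof of Theorem 4.* We prove item 1 in four steps.

*Step 1: there are finitely many ergodic laws.* By Lemma 1, a set that carries a stationary law has $\lambda$-measure at least $1$. Since $\lambda(X)\le N$, at most $N$ stationary laws can be pairwise singular. Distinct ergodic laws are mutually singular, so $\nu\le N$.

A nonergodic stationary law splits into two mutually singular stationary laws, by restriction to an invariant set and its complement. Repeated splitting must stop, because there can be at most $N$ pieces. So every stationary law is a convex combination of the $\pi_i$.

*Step 2: the law of large numbers under $\pi_i$.* If $Y_0$ has law $\pi_i$, the chain is never killed, and $(T_{j+1}-T_j,Y_{j+1})$ is a stationary Markov chain. Its transitions depend only on the second coordinate. Its bounded harmonic functions are therefore harmonic functions of $Y$, and so are almost surely constant. Thus the chain is ergodic. Birkhoff's theorem for nonnegative functions gives $T_j/j\to m_i$ almost surely.

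If $\pi_i(S)$ were $0$, then $Y_j=2^jY_0$ would stay in the unit ball forever, which is impossible. Since $T_1\ge1$ on $S$, we get $m_i>0$.

*Step 3: almost every starting point.* Put
$$F(y)=\mathbb P_y\big(\text{all }T_j\text{ are finite, and }T_j/j\text{ tends to none of the }m_i\big).$$
Then $F=PF$. By Steps 1 and 2, $\int F\,d\pi=0$ for every stationary law $\pi$.

By Lemma 1, the measures $\mu_n=\frac1n\sum_{j<n}\lambda_XP^j$ have densities bounded by $N$. A subsequence of these densities converges weakly in $L^2(\lambda_X)$ to the density of a measure $\mu$. For bounded Borel $f$, telescoping gives $\int(Pf-f)\,d\mu_n\to0$. Hence $\mu P=\mu$, so $\mu$ is zero or a multiple of a stationary law. Along the subsequence,
$$\int F\,d\lambda_X=\int F\,d\mu_n\longrightarrow\int F\,d\mu=0 .$$
Thus $F=0$ almost everywhere.

*Step 4: from passage times to rates.* If some $T_j$ is infinite, then $l_n$ is bounded above and the exact rate is $1$. Otherwise, by Step 3, we may assume that $T_j/j\to m_i$.

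The corrections are bounded, so $k_n\ge-c$ for a constant $c\geq0$. For $T_j\le n<T_{j+1}$ this gives
$$j-c\,(T_{j+1}-T_j)\le l_n\le j .$$
If $m_i<\infty$, then $T_{j+1}-T_j=o(j)$, and so $l_n/n\to1/m_i$. If $m_i=\infty$, the right-hand inequality gives $\limsup l_n/n\le0$. Item 1 now follows from (2).

We turn to item 2. The case $\nu=0$ is covered by item 1, so let $\nu\ge1$. Define
$$\mathcal G=\big\{z\notin\mathcal D:\ \mathbb P_z(\text{all }T_j\text{ are finite and }T_j/j\to m_1)=1\big\}.$$
By Step 4 it suffices to show that $\mathcal G$ has full Lebesgue measure. We use three properties.

- By scaling, $2\mathcal G=\mathcal G$.
- By the Markov property, a step of positive probability from a point of $\mathcal G$ ends in $\mathcal G$.
- By Step 2, $\pi_1(\mathcal G)=1$. So $\mathcal G$ has positive measure, and by Lemma 1 the set $\mathcal G\cap X$ meets almost every coset of $\Lambda$.

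Assume (a), and let $\eta$ be the length of a shortest nonzero vector of $\Lambda$. For almost every $u$ with $\|u\|<\frac\eta2\min(1,\varepsilon)$, there is $w\in\Lambda$ with $y=u+w\in\mathcal G\cap X$. If $w=0$, then $u\in\mathcal G$.

If $w\neq0$, then $\|y\|>\eta/2$, so $l=\ell(y)$ satisfies $1\le2^l<2/\eta$. Hence $2^lw\in\Lambda$ and $\|2^ly-2^lw\|<\varepsilon$. By (a), the step from $y$ to $y-w=u$ has positive probability, and again $u\in\mathcal G$. Thus $\mathcal G$ contains almost all of a ball around $0$, and by scaling it has full measure.

Assume (b), and identify $E=(1/2-g,1/2]$ with $\mathbb R/g\mathbb Z$. From any $y\in(1/2,1]$, the step $y\mapsto y-g$ has positive probability. So for every $y\in\mathcal G\cap(1/2-g,1]$, the representative of $y$ in $E$ lies in $\mathcal G$. By symmetry and scaling, $\mathcal G\cap(1/2,1]$ has positive measure. Hence so does $\mathcal G\cap E$.

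If $u\in\mathcal G\cap E$, then $2u\in\mathcal G\cap(1-2g,1]$. This interval lies in $(1/2-g,1]$ because $g\le1/2$. Therefore doubling modulo $g$ maps $\mathcal G\cap E$ into itself. By ergodicity, $\mathcal G$ contains almost all of $E$, and hence almost all of $2E\supset(1-g,1]$.

Every point of $(1/2,1]$ is reached from $(1-g,1]$ by steps $y\mapsto y-g$. So $\mathcal G$ contains almost all of $(1/2,1]$. Symmetry and scaling finish the proof of item 2.

It remains to check item 3. For the grid algorithm take $\Lambda=hA\mathbb Z^d$. The set $A\Omega$ contains all points of $\Lambda$ of norm at most $L/\|A^{-1}\|$, and this number exceeds $1$. So (a) holds.

For the scalar algorithms take $g=2^ra$. If $g\le1/2$, then (b) holds. Otherwise $r=0$ and $a>1/2$. The only lattice points in the closure of $S$ are then $\pm a$, and each is admissible for $y$ of the same sign. So (a) holds. ∎

We next compare these rates with those of the normal model. Convergence in distribution of the corrections is not enough for this, because $k_0$ is unbounded when $y$ is near a lattice point.

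**Theorem 5.** *For every $d$, $\beta>0$ and $\varepsilon>0$ there are $\rho>0$ and $R>1$ with the following property. Let $A$ be any invertible $d\times d$ matrix, and let the grid algorithm satisfy $h\|A\|\le\rho$ and $L\ge R\|A^{-1}\|$. Then*

1) *for every $b\ne0$, almost surely $\liminf l_n/n\ge v_d(\beta)-\varepsilon$;*

2) *for almost every $b$, almost surely $\limsup l_n/n\le v_d(\beta)+\varepsilon$.*

**Remark 4.** The conditions on $h$ and $L$ can be met with $\log_2\kappa(A)+C(d,\beta,\varepsilon)$ qubits per unknown. Take $\varepsilon<|v_d(\beta)|$. For $\beta>\beta_d$ the algorithm then converges exponentially for every $b$. For $\beta<\beta_d$ it diverges exponentially for almost every $b$. So the threshold of Theorem 1 also governs finite grids that are fine and wide enough.

*Proof.* Write $v=v_d(\beta)$ and
$$M(t)=\mathbb E2^{tK}=\int2^{t\ell(u)}\varphi(u)\,du .$$
This is finite for $t<d$, and $\log_2M(t)=tv+O(t^2)$ near $0$. Fix $t\in(0,1)$ with $\log_2M(\pm t)\le t(\pm v+\varepsilon/2)$, and put $c=2^{t\varepsilon/4}$. Then
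$$c^2M(\pm t)\le2^{t(\pm v+\varepsilon)}.\tag{7}$$

Define
$$\Phi(y)=\mathbf 1_S(y)\sum_{k\in\mathbb Z}2^{k(t-d)}\varphi(2^{-k}y).$$
The series converges uniformly on $S$, so $\Phi$ is bounded, positive and continuous there. Splitting $\mathbb R^d\setminus\{0\}$ into the shells $2^{-k}S$ gives, for Borel $f\ge0$,
$$\int2^{t\ell(u)}f(2^{\ell(u)}u)\,\varphi(u)\,du=\int_Sf\,\Phi\,dy.\tag{8}$$
In particular, $\int\Phi=M(t)$.

Let $\Lambda=hA\mathbb Z^d$ and $V=h^d|\det A|$. The cells of $\Lambda$ have volume $V$ and diameter at most $\rho\sqrt d$. Suppose $f$ is bounded, continuous almost everywhere and exponentially decaying. Then
$$V\sum_{w\in\Lambda}f(u+w)\longrightarrow\int f\qquad\text{as }\rho\to0,$$
uniformly in $u$, $A$ and $h$. Indeed, the sum lies between the integrals of the local infimum and local supremum of $f$ over open balls of radius $2\rho\sqrt d$, and dominated convergence applies.

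Choose $R$ with $\int_{\|u\|\le R-1}\varphi>1/c$. Then choose $\rho$ so that, for all $u$,
$$V\sum_{\substack{w\in\Lambda\\ \|u+w\|\le R-1}}\varphi(u+w)\ge\frac1c,\qquad V\sum_{w\in\Lambda}(2^{-t\ell}\varphi)(u+w)\le cM(-t),\qquad V\sum_{w\in\Lambda}\Phi(u+w)\le cM(t).\tag{9}$$
The set $A\Omega$ contains all points of $\Lambda$ of norm at most $R$. So (5) and the first inequality in (9) give
$$Q(y,w)\le cV\varphi(y-w)\qquad(y\in S,\ w\in\Lambda).\tag{10}$$

For item 1, inequalities (7), (9) and (10) yield $\mathbb E_y2^{-tk_0}\le2^{-t(v-\varepsilon)}$ for every $y\in S$. By iteration, $\mathbb E_y2^{-tl_n}\le2^{-tn(v-\varepsilon)}$. Markov's inequality and the Borel–Cantelli lemma give the claim.

For item 2, put $\mathcal Lf(y)=\mathbb E_y[2^{tk_0}f(y_1)]$ for $y\in S\setminus\mathcal D$ and Borel $f\ge0$. Apply (10), substitute $u=y-w$, and then use (9) and (8):
$$\int\Phi\,\mathcal Lf\,dy\le c\int\Big(V\sum_{w\in\Lambda}\Phi(u+w)\Big)2^{t\ell(u)}f(2^{\ell(u)}u)\,\varphi(u)\,du\le c^2M(t)\int\Phi f\,dy .$$
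Since $\mathcal L^n1(y)=\mathbb E_y2^{tl_n}$, iteration and (7) give
$$\int_S\Phi(y)\,\mathbb E_y2^{tl_n}\,dy\le M(t)\,2^{tn(v+\varepsilon)}.$$
Apply Markov's inequality and the Borel–Cantelli lemma to the process whose starting point has density $\Phi/M(t)$. Because $\Phi>0$ on $S$, the claim holds for almost every $b\in S$, and by scaling for almost every $b$. ∎

Finally, convergence at every temperature also holds with any finite number of qubits.

**Proposition 1.** *For the algorithm $\Omega^+_{r,1}$ with any $r\le0$, $a\in[1/2,1)$, $\beta>0$ and $b\ne0$, almost surely $\liminf l_n/n\ge1/4$.*

*Proof.* Let $y\in(1/2,1]$. The admissible $w$ form the set $W=2^ra\mathbb Z\cap[0,2a)$, and $|y-w|<3/2$ for all of them. Call $w$ *near* if $|y-w|\le1/2$ and *far* if $|y-w|>1$. Then $\min(k_0,1)$ equals $1$ at near points, $-1$ at far points, and $0$ elsewhere.

The interval $[y-\frac12,\,y-\frac12+a)$ lies in $[0,2a)$. It contains exactly half of $W$, and all these points are near. The far points lie in $(3a/2,2a)$, which contains at most a quarter of $W$.

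The weights in (5) decrease with $|y-w|$. So the near points have probability at least $1/2$, and the far points have probability at most $1/4$. Item 1 of Theorem 2 applies with $J=1$ and $v=1/4$. ∎

## 4. Conclusions

The rate bounds of [1] have been replaced by exact rates and extended from one equation to systems. In the normal model the rate and the convergence threshold are explicit and do not depend on the matrix. With finitely many qubits, the rate for almost every right-hand side is determined by the stationary mean time needed to gain one binary digit. It approaches the rate of the normal model on fine and wide grids. Scalar algorithms that use the sign of the residual and the full range of corrections converge exponentially at every temperature.

Two questions about finitely many qubits remain open. We have no closed form for $m_1$ in general. Also, outside the range of Theorem 5, the case $s_*=1$ is not separated into slow convergence, oscillation and divergence.
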